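\documentclass[11pt,letterpaper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{Trace}
\DeclareMathOperator{\join}{Join}
\DeclareMathOperator{\poly}{poly}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\idx}[1]{\llbracket #1\rrbracket}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
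\newcommand{\eps}{\varepsilon}

\title{On Two-Source Rank Condensers and Tensors of\\ Low Multilinear Rank in Characteristic Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forbes and Shpilka gave an explicit set of about $2nr$ rank-1 measurements that detects every non-zero $n\times n$ matrix of rank $\le r$. Equivalently, their measurements are injective on $V\otimes W$ for all $r$-dimensional $V,W\subseteq\F^n$. Forbes and Guruswami showed that far fewer measurements suffice to preserve most of the dimension of each $V\otimes W$, and asked for explicit such \emph{lossy two-source rank condensers}. Over fields of characteristic zero, and for any fixed fraction of loss, we construct condensers with $\O(r^2+nr^{1-\gamma})$ rank-1 measurements, where $\gamma>0$ is a small absolute constant. This is optimal up to a constant factor when $r\le n\le r^{1+\gamma}$. To our knowledge, no polynomial improvement on $nr$ was known for $r=n^{\Omega(1)}$.

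We then remove the loss for tensors of higher degree. For $[n]^d$ tensors of multilinear rank $\le r$, the known explicit hitting sets have about $nr^{d-1}$ elements. In characteristic zero and for $d\ge4$, we give hitting sets of size $d^{\O(1)}(r^d\lg 2r+nr^{d-1-cd})$, where $c>0$ is an absolute constant. When $r\le n\le r^{1+cd}$ this meets the lower bound $r^d$ up to a factor $d^{\O(1)}\lg 2r$. For $d\ge5$, the same bound on the number of noiseless rank-1 measurements allows deterministic recovery in $\poly(n,d,r^d)$ field operations.

The condenser evaluates a bivariate polynomial at the grid points on which a non-malleable two-source extractor outputs zero. The analysis turns a loss of dimension into a way of tampering with the two inputs of the extractor.
\end{abstract}

\tableofcontents

\section{Introduction}

Consider the following interpolation problem. Let $V$ and $W$ be unknown $r$-dimensional spaces of univariate polynomials of degree $<n$. The products $p(x)q(y)$, with $p\in V$ and $q\in W$, span a space $V\otimes W$ of dimension $r^2$. We must choose points in the plane without seeing $V$ or $W$. How many points are needed so that evaluation at these points has large rank on $V\otimes W$?

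If we ask for rank exactly $r^2$, the answer is $\Theta(nr)$. Indeed, the points must then detect every non-zero polynomial whose coefficient matrix has rank $\le r$. Forbes and Shpilka~\cite{FS12} showed that about $2nr$ points, placed on $r$ lines through the origin, do so.

Suppose that we only ask for rank $0.99r^2$. The lower bound of $nr$ no longer applies, but it is not clear how to profit from this. Using fewer lines does not work. If $V$ and $W$ consist of the polynomials of degree $<r$, then points on $\rho$ lines give rank at most $2r\rho$.

In this paper we give, in characteristic zero, explicit point sets that are polynomially smaller than $nr$. When $n\le r^{1+\gamma}$ they have only $\O(r^2)$ points. Although these sets lose a little dimension, we use them to build identity tests and recovery schemes for tensors that make no errors at all. We first give some background on these problems.

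\subsection{Rank Condensers}

A \emph{seeded} rank condenser is a short list of linear maps such that each low-dimensional subspace keeps its dimension, or most of it, under most maps in the list. Constructions go back to Gabizon and Raz~\cite{GR08}. The folded Wronskian of~\cite{FS12}, as analyzed by Guruswami and Kopparty~\cite{GK16}, gives nearly optimal parameters over large fields. For recent work over small fields see~\cite{GRSZ26,CDG26}.

Forbes and Guruswami~\cite{FG15} introduced a seedless analogue, modeled on two-source randomness extractors. A bilinear \emph{two-source rank condenser} is a linear map $\F^n\otimes\F^n\to\F^t$ that has rank at least $(1-\eps)\dim V\dim W$ on $V\otimes W$, for all subspaces $V$ and $W$ of dimension $r$. They showed that the lossless case $\eps=0$ is equivalent to the construction of rank-metric codes. It is therefore settled by the codes of Roth~\cite{Rot91} and others, and by the hitting sets of~\cite{FS12}.

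For constant $\eps>0$ they showed by the probabilistic method that $t=\O(n/r+r^2)$ is possible, and they left open the problem of an explicit construction. When $r$ is very small, one can combine a seeded condenser with exhaustive search. When $r$ is a fixed power of $n$, we know of no explicit construction that is polynomially better than the lossless one.

\subsection{Identity Testing and Recovery of Tensors}

An $[n]^d$ tensor has \emph{multilinear rank} $\le r$ if it lies in $V_1\otimes\cdots\otimes V_d$ for some subspaces $V_j\subseteq\F^n$ of dimension $\le r$. This notion is also called Tucker rank. For $d=2$ it is matrix rank. For larger $d$ the class contains the tensors of rank $\le r$, but it is much bigger. In terms of polynomials, it consists of the set-multilinear forms that depend on only $r$ linear forms in each set of variables.

A hitting set for this class needs at least $r^d$ elements when $n\ge r$, and a dimension count shows that $dnr+r^d$ generic elements suffice. Random measurements of about this number are also known to be well conditioned on the class~\cite{RSS17}. The explicit bound is $\O(dnr^{d-1})$. It is obtained by applying the matrix construction to one mode at a time (see Lemma~\ref{lem:baseline}). The same pattern underlies the tensor codes of Roth~\cite{Rot96}, whose decoding was recently studied in~\cite{BCF26}. Thus the known explicit sets are larger than $r^d$ by a factor of about $n/r$.

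There has been much recent progress on hitting sets for non-commutative formulas and branching programs~\cite{Ope26,BLM26,Lu26}. The results for branching programs apply to tensors, at a cost polynomial in the ranks of certain flattenings. For our class these ranks can be as large as $r^{\lfloor d/2\rfloor}$, and we do not see how to get below $nr^{d-1}$ by those methods.

\subsection{Our Results}

All of our results are over fields of characteristic zero. The measurements are deterministic, non-adaptive and of rank 1. They have rational entries, and construction times count bit operations.

\paragraph{Two-Source Rank Condensers} Our first result concerns the interpolation problem above.

\begin{theorem*}[Theorem~\ref{thm:condenser}]
There is a constant $\gamma>0$ with the following property. Let $n,r\ge1$, and let $\eps$ be a power of two with $r^{-\gamma}\le\eps\le1$. In time $\poly(n,r)$ one can construct a set $\cC\subseteq\Z^2$ of size
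\[\O(r^2/\eps+nr^{1-\gamma})\]
such that, over any field of characteristic zero and for all spaces $V,W$ of polynomials of degree $<n$ with $\dim V,\dim W\le r$, evaluation on $\cC$ has rank at least $(1-\eps)\dim V\dim W$ on $V\otimes W$.
\end{theorem*}

For constant $\eps<1$ and $r\le n\le r^{1+\gamma}$ the size is $\O(r^2)$, which is clearly optimal. This solves the problem of Forbes and Guruswami in that range, for equal ranks and in characteristic zero. For larger $n$ it saves a factor $r^\gamma$ over the lossless bound.

\paragraph{Hitting Sets} The size of $\cC$ grows only linearly in $1/\eps$. This lets us combine condensers with different losses into a hitting set.

\begin{theorem*}[Theorem~\ref{thm:hitting}]
There is a constant $c>0$ with the following property. Let $n,r\ge1$ and $d\ge4$. In time $\poly(n,d,r^d)$ one can construct a hitting set of size
\[d^{\O(1)}\cdot\left(r^d\lg 2r+nr^{d-1-cd}\right)\]
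for $[n]^d$ tensors of multilinear rank $\le r$ over fields of characteristic zero.
\end{theorem*}

When $r\le n\le r^{1+cd}$, the size is within a factor $d^{\O(1)}\lg 2r$ of what would be needed if the subspaces $V_j$ were known in advance. Any fixed polynomial relation between $n$ and $r$ falls in this range once $d$ is a large enough constant.

\paragraph{Low-Rank Recovery} With one more mode, the matrix recovery algorithm of~\cite{FS12} can find the unknown subspaces.

\begin{theorem*}[Theorem~\ref{thm:recovery}]
Let $n,r\ge1$ and $d\ge5$. In time $\poly(n,d,r^d)$ one can construct $d^{\O(1)}(r^d\lg 2r+nr^{d-1-cd})$ rank-1 measurements such that, in characteristic zero, every $[n]^d$ tensor of multilinear rank $\le r$ can be recovered from its exact measurements in $\poly(n,d,r^d)$ field operations.
\end{theorem*}

These results have definite limits. The constants $\gamma$ and $c$ come from an extractor construction, and we do not compute them. For $n$ much larger than $r$ our bounds remain far from the existential ones. We obtain nothing new for $d=3$, or for the smaller class of tensors of rank $\le r$. See Section~\ref{sec:discussion}.

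\subsection{Proof Overview}

\paragraph{Spanning a Product Space} Take $N$ values for each of the two variables, where $N$ is a little larger than $r$. A set of points in the resulting grid is a bipartite graph $S$. Evaluation on $V$ and $W$ attaches vectors $u_x,v_y\in\CC^r$ to its vertices. We want the tensors $u_x\otimes v_y$, over the edges $(x,y)$, to span almost $r^2$ dimensions.

To see what can go wrong, color each side with $r$ colors and let $u_x$ and $v_y$ be the indicator vectors of the colors. The dimension is then the number of color pairs that occur on edges. If $S$ is a lift of a $\Delta$-regular graph with $r$ vertices on each side, there is a coloring with only $r\Delta$ pairs. Lifts can be excellent expanders, so expansion alone will not give degree much below $r$.

In such a graph, two parties who hold the ends of an edge can each move to a random vertex of the same color, and they land on an edge unusually often. This is what a \emph{non-malleable two-source extractor}~\cite{CG14} forbids. We therefore let $S$ be the zero set of the extractor of Li~\cite{Li23}. A related use of these extractors appears in the work of Goldreich and Wigderson~\cite{GW21} on graphs that are far from having automorphisms.

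General vectors have no colors, but they still define such a move. We first rescale them into nearly isotropic position, following Barthe~\cite{Bar98} and Forster~\cite{For02}. We then move from $x$ to $x'$ with probability proportional to $|\la u_x,u_{x'}\ra|^2$, and likewise from $y$ to $y'$. Up to normalization, the squared Frobenius norm of the Gram matrix of the edge tensors is the probability that $(x,y)$ and $(x',y')$ are both edges. Non-malleability bounds this probability, and a trace inequality then bounds the rank. Proving rank bounds by scaling and then applying a trace inequality is a known technique; see~\cite{BDWY11,DSW14}.

\paragraph{From Graphs to Condensers} The rescaling needs many disjoint bases among the vectors $u_x$. We obtain them from geometric progressions of evaluation points, using the folded Wronskian of~\cite{FS12} and the multiplicity count of~\cite{GK16}.

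\paragraph{Removing the Loss} Let $d=4$, and view a tensor as a matrix with two modes indexing the rows and two indexing the columns. Suppose that this matrix has rank about $4\eps r^2$. Condensing both sides with loss $\eps$ leaves it non-zero. For $n$ close to $r$ it now has $\O(r^2/\eps)$ rows and columns, so the matrix hitting set of~\cite{FS12} detects it with $\O(r^2/\eps\cdot\eps r^2)=\O(r^4)$ measurements. We try all powers of two down to $\eps\approx r^{-\gamma}$. For smaller ranks, lossless condensing is cheap enough. Larger $d$ is handled by grouping the modes.

\section{Notation}

We write $[n]=\{1,\ldots,n\}$ and $\idx n=\{0,\ldots,n-1\}$, and $\lg$ is the logarithm to base 2. Throughout, $\F$ is a field of characteristic zero, and $\F[x]_{<n}$ is the space of polynomials of degree $<n$. For $V,W\subseteq\F[x]$ we identify $V\otimes W$ with the span of the products $p(x)q(y)$. The \emph{rank} of a bivariate polynomial is the rank of its coefficient matrix. The conjugate transpose of a complex matrix $M$ is $M^*$.

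\section{Preliminaries}

An $[n]^d$ tensor is an element of $(\F^n)^{\otimes d}$. We call $d$ its \emph{degree} and the $d$ factors its \emph{modes}. We write $\la T,T'\ra$ for the sum of the products of corresponding entries. A \emph{simple} tensor is one of the form $v_1\otimes\cdots\otimes v_d$, and it is always presented by its factors. Splitting the modes into two groups turns a tensor into a matrix, called a \emph{flattening}.

\begin{definition}
An $[n]^d$ tensor $T$ has \textbf{multilinear rank $\le r$} if $T\in V_1\otimes\cdots\otimes V_d$ for subspaces $V_j\subseteq\F^n$ of dimension $\le r$. A list $\cH$ of simple tensors \textbf{hits} $T$ if $\la T,H\ra\ne0$ for some $H\in\cH$. It is an \textbf{$(n,d,r)$-hitting set} if it hits every non-zero $[n]^d$ tensor of multilinear rank $\le r$.
\end{definition}

The smallest possible $V_j$ is the column space of the flattening that separates mode $j$ from the other modes. Contracting one mode of $T$ with a vector gives a tensor of degree $d-1$ that again has multilinear rank $\le r$.

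We use three results of Forbes and Shpilka. We state them with their element $g$ equal to 2, which has infinite order in $\F$. Define
\[\cB(n,\rho)=\{(s,2^is):s\in[2n],\ i\in\idx\rho\}\subseteq\Z^2,\]
a set of $2n\rho$ points.

\begin{theorem}[{\cite[Sections 4, 5 and 7]{FS12}}]\label{thm:fs}
The following hold.
\begin{enumerate}
\item\label{fs:wronskian} If $p_1,\ldots,p_a\in\F[x]_{<n}$ are linearly independent, then $\det(p_j(2^hx))_{h\in\idx a,\,j\in[a]}$ is a non-zero polynomial of degree $<an$.
\item\label{fs:hit} If $f(x,y)\ne0$ has rank $\le\rho$, then $f(x,2^ix)\ne0$ for some $i\in\idx\rho$. Hence, if $f$ has individual degrees $<n$, it is non-zero at some point of $\cB(n,\rho)$.
\item\label{fs:recover} If $2\rho\le n$, then a polynomial $f(x,y)$ of rank $\le\rho$ and individual degrees $<n$ can be computed from its values on $\cB(n,2\rho)$ in $\poly(n)$ field operations.
\end{enumerate}
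\end{theorem}

The second part gives the bound that we wish to improve. We also use it as a building block.

\begin{lemma}\label{lem:baseline}
For all $n,k,r\ge1$, one can construct an $(n,k,r)$-hitting set $\cR_k$ of size $knr^{k-1}$ in time $\poly(n,k,r^k)$.
\end{lemma}
\begin{proof}
Let $\nu(x)=(1,x,\ldots,x^{n-1})$. Given a non-zero $T$ of multilinear rank $\le r$, put $f=\la T,\nu(x_1)\otimes\cdots\otimes\nu(x_k)\ra$. Suppose that $x_2,\ldots,x_{j-1}$ have been replaced by multiples of $x_1$ and that the result is non-zero. As a polynomial in $x_1$ and $x_j$ over $\F(x_{j+1},\ldots,x_k)$, it has rank $\le r$. By Theorem~\ref{thm:fs}(\ref{fs:hit}), it stays non-zero under $x_j\mapsto2^{i_j}x_1$ for some $i_j\in\idx r$. We end with a non-zero univariate polynomial of degree $<kn$. So we can let $\cR_k$ consist of the tensors $\nu(s)\otimes\nu(2^{i_2}s)\otimes\cdots\otimes\nu(2^{i_k}s)$, for $s\in[kn]$ and $i_2,\ldots,i_k\in\idx r$.
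\end{proof}

The only other external result we need is the non-malleable two-source extractor of Li. The following is a weak form of it. What matters for us is that the output length is linear and the error is exponentially small.

\begin{theorem}[Li~\cite{Li23}]\label{thm:li}
There is a constant $0<\beta<1$ such that, for all large enough $\ell$, there is a $\poly(\ell)$-time computable function $E:\{0,1\}^\ell\times\{0,1\}^\ell\to\{0,1\}^{\lfloor\beta\ell\rfloor}$ with the following property. Let $X$ and $Y$ be independent and have min-entropy at least $(1-\beta)\ell$. Let $f,g:\{0,1\}^\ell\to\{0,1\}^\ell$ be functions, at least one of which has no fixed point. Then
\[\bigl(E(X,Y),\,E(f(X),g(Y))\bigr)\qquad\text{and}\qquad\bigl(U,\,E(f(X),g(Y))\bigr)\]
have statistical distance at most $2^{-\beta\ell}$, where $U$ is uniform and independent of $(X,Y)$.
\end{theorem}

We will use it in the form of a bipartite graph.

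\begin{definition}\label{def:nm}
A random variable on $\idx N$ is \textbf{flat} if it takes each value with probability at most $16/N$. A set $S\subseteq\idx N^2$ is \textbf{$(\mu,\eta)$-non-malleable} if the following hold for all independent flat $X$ and $Y$.
\begin{enumerate}
\item\label{nm:density} $|\Pr[(X,Y)\in S]-\mu|\le\eta$.
\item\label{nm:tamper} For all $f,g:\idx N\to\idx N$, at least one of which has no fixed point,
\[\Pr[(X,Y)\in S\text{ and }(f(X),g(Y))\in S]\le\mu\cdot\Pr[(f(X),g(Y))\in S]+\eta.\]
\end{enumerate}
\end{definition}

\begin{corollary}\label{cor:graph}
Let $N$ be a large enough power of two, and let $\mu$ be a power of two with $N^{-\beta}\le\mu\le1$. Then a $(\mu,N^{-\beta})$-non-malleable set $S\subseteq\idx N^2$ can be constructed in time $\poly(N)$.
\end{corollary}
\begin{proof}
Write $N=2^\ell$ and $\mu=2^{-m}$, so that $m\le\lfloor\beta\ell\rfloor$. Let $S$ be the set of pairs on which the first $m$ bits of $E$ are zero. A flat variable has min-entropy at least $\ell-4\ge(1-\beta)\ell$. Both conditions now follow from Theorem~\ref{thm:li}.
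\end{proof}

\subsection{Paper Outline}

Section~\ref{sec:span} shows that a non-malleable graph preserves most of the dimension of a product space. Section~\ref{sec:condenser} turns this into the rank condenser. Section~\ref{sec:hitting} constructs the hitting sets, and Section~\ref{sec:recovery} gives the recovery algorithm. Section~\ref{sec:discussion} lists open problems.

\section{Non-Malleable Graphs and Product Spaces}\label{sec:span}

In this section we work over $\CC$. For subspaces $A,B\subseteq\CC^N$, we regard $A\otimes B$ as a space of $N\times N$ matrices, and we write $(A\otimes B)|_S$ for its restriction to the entries in $S$. A sparse $S$ cannot help if $A$ and $B$ are supported on few coordinates, so we need an assumption.

\begin{definition}
Let $A\subseteq\CC^N$ have dimension $a\ge1$. An \textbf{information set} of $A$ is a set of $a$ coordinates on which the restriction of $A$ is injective. We call $A$ \textbf{spread} if it has at least $N/(4a)$ pairwise disjoint information sets.
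\end{definition}

The next lemma is a standard form of the scaling theorems of Barthe~\cite{Bar98} and Forster~\cite{For02}. We include its short proof.

\begin{lemma}\label{lem:scale}
Let $A\subseteq\CC^N$ be spread and of dimension $a$. There is a diagonal matrix $\Lambda$ such that $\Lambda A$ has dimension $a$, and the orthogonal projection $P$ onto $\Lambda A$ satisfies $P_{x,x}\le8a/N$ for all $x$.
\end{lemma}
\begin{proof}
Let $I_1,\ldots,I_D$ be disjoint information sets, with $D\ge N/(4a)$, and let $I$ be their union. Take an $N\times a$ matrix whose columns are a basis of $A$, and let $w_x$ be its row $x$. For $t\in\mathbb{R}^I$ define
\[M(t)=\sum_{x\in I}e^{t_x}w_x^*w_x,\qquad\phi(t)=\ln\det M(t)-\frac1D\sum_{x\in I}t_x.\]
By the Cauchy--Binet formula there is a $\kappa>0$, independent of $t$, such that $\det M(t)\ge\kappa\exp(\sum_{x\in I_j}t_x)$ for each $j\in[D]$. Taking the geometric mean over $j$ gives $\phi\ge\ln\kappa$.

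For $\lambda>0$, let $t$ minimize $\phi(t)+\lambda\|t\|^2$. Then $\lambda\|t\|^2\le\phi(0)-\ln\kappa$, and so
\[\|\nabla\phi(t)\|=2\lambda\|t\|\le2\sqrt{\lambda(\phi(0)-\ln\kappa)}.\]
Choose $\lambda$ so that this is at most $1/D$. Let $\Lambda_{x,x}=e^{t_x/2}$ for $x\in I$, and let $\Lambda_{x,x}=0$ otherwise. Since $I$ contains an information set, $\dim\Lambda A=a$. For $x\notin I$ we have $P_{x,x}=0$. For $x\in I$,
\[P_{x,x}=e^{t_x}w_xM(t)^{-1}w_x^*=\frac{\partial\phi}{\partial t_x}(t)+\frac1D\le\frac2D\le\frac{8a}N.\qedhere\]
\end{proof}

We now come to the main step of the paper.

\begin{theorem}\label{thm:span}
Let $S\subseteq\idx N^2$ be $(\mu,\eta)$-non-malleable, where $0<\mu\le1$. Let $A,B\subseteq\CC^N$ be spread, of dimensions $a$ and $b$. Suppose that $0<\delta\le1/8$ satisfies
\[\eta\le\delta\mu^2,\qquad8a\le\delta N,\qquad64ab\le\delta\mu N^2.\]
Then $\dim(A\otimes B)|_S\ge(1-6\delta)ab$.
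\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:scale} to $A$ and $B$. We obtain diagonal matrices $\Lambda,\Lambda'$ and orthogonal projections $P,Q$ onto $\Lambda A$ and $\Lambda'B$. Let $G$ be the principal submatrix of $P\otimes Q$ indexed by $S$, so that
\[G_{(x,y),(x',y')}=P_{x,x'}Q_{y,y'}.\]
The columns of $G$ lie in $(\Lambda A\otimes\Lambda'B)|_S$, which is the image of $(A\otimes B)|_S$ under a diagonal map. Thus it suffices to bound $\rank G$ from below. The matrix $G$ is positive semi-definite, so Cauchy--Schwarz applied to its non-zero eigenvalues gives
\begin{equation}\label{eq:trace}
(\trace G)^2\le\rank G\cdot\trace(G^2).
\end{equation}

\underline{The traces as probabilities:} Since $P$ is an orthogonal projection of rank $a$, we have $\sum_{x'}|P_{x,x'}|^2=P_{x,x}$ and $\sum_xP_{x,x}=a$. The same holds for $Q$ with $b$ in place of $a$. We can therefore define two independent random pairs $(X,X')$ and $(Y,Y')$ by
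\[\Pr[X=x,X'=x']=\frac{|P_{x,x'}|^2}a,\qquad\Pr[Y=y,Y'=y']=\frac{|Q_{y,y'}|^2}b.\]
Both $X$ and $X'$ take the value $x$ with probability $P_{x,x}/a\le8/N$, and similarly for $Y$ and $Y'$. For $x$ and $y$ of positive probability we also have
\begin{equation}\label{eq:stay}
\Pr[X'=X\mid X=x]=P_{x,x}\le\frac{8a}N,\qquad\Pr[Y'=Y\mid Y=y]=Q_{y,y}\le\frac{8b}N.
\end{equation}
Let $\mathcal E$ be the event that both $(X,Y)$ and $(X',Y')$ are in $S$. Then
\[\trace G=ab\cdot\Pr[(X,Y)\in S],\qquad\trace(G^2)=ab\cdot\Pr[\mathcal E].\]
As $\eta\le\delta\mu$, Definition~\ref{def:nm}(\ref{nm:density}) gives
\begin{equation}\label{eq:first}
(1-\delta)\mu\le\Pr[(X,Y)\in S]\le(1+\delta)\mu.
\end{equation}
We split $\mathcal E$ into three cases.

\underline{$X'\ne X$:} Let $\tilde X=X'$ if $X'\ne X$, and let $\tilde X=X+1\bmod N$ otherwise. Then $\tilde X\ne X$ always. Further, $\tilde X$ is flat, since
\[\Pr[\tilde X=x]\le\Pr[X'=x]+\Pr[X=x-1\bmod N]\le16/N.\]
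Choose a random function $f$ by drawing each $f(x)$ from the law of $\tilde X$ given $X=x$. If $x$ has probability zero, put $f(x)=x+1\bmod N$. Choose $g$ in the same way from the law of $Y'$ given $Y$. Take $f,g,X,Y$ to be independent. Then $f$ never has a fixed point, and $(X,f(X),Y,g(Y))$ has the same law as $(X,\tilde X,Y,Y')$.

We apply Definition~\ref{def:nm}(\ref{nm:tamper}) for each value of $(f,g)$ and take the average. We then apply Definition~\ref{def:nm}(\ref{nm:density}) to the independent flat variables $\tilde X$ and $Y'$. This gives
\begin{align*}
\Pr[\mathcal E,\ X'\ne X]&\le\Pr[(X,Y)\in S,\ (\tilde X,Y')\in S]\\
&\le\mu\cdot\Pr[(\tilde X,Y')\in S]+\eta\le\mu(\mu+\eta)+\eta\le(1+2\delta)\mu^2.
\end{align*}

\underline{$X'=X$ and $Y'\ne Y$:} Define $\tilde Y$ from $(Y,Y')$ as $\tilde X$ was defined from $(X,X')$. Conditioned on $X$, $Y$ and $Y'$, the event $X'=X$ has probability at most $8a/N\le\delta$, by~\eqref{eq:stay}. Hence
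\[\Pr[\mathcal E,\ X'=X,\ Y'\ne Y]\le\delta\cdot\Pr[(X,Y)\in S,\ (X,\tilde Y)\in S]\le\delta(1+2\delta)\mu^2.\]
The last step is the argument of the previous case, with $f$ the identity and $g$ having no fixed point.

\underline{$X'=X$ and $Y'=Y$:} By~\eqref{eq:stay} and~\eqref{eq:first},
\[\Pr[\mathcal E,\ X'=X,\ Y'=Y]\le\frac{64ab}{N^2}\cdot(1+\delta)\mu\le\delta(1+\delta)\mu^2.\]

Adding the three cases gives $\Pr[\mathcal E]\le(1+\delta)(1+3\delta)\mu^2$. By~\eqref{eq:trace} and~\eqref{eq:first},
\[\rank G\ge\frac{(1-\delta)^2}{(1+\delta)(1+3\delta)}\cdot ab\ge(1-\delta)^3(1-3\delta)\cdot ab\ge(1-6\delta)ab.\qedhere\]
\end{proof}

\section{Lossy Two-Source Rank Condensers}\label{sec:condenser}

\subsection{Obtaining Spread Subspaces}

To apply Theorem~\ref{thm:span} to spaces of polynomials, we evaluate them on blocks of consecutive powers of 2. For $k\ge0$, let $\pi_k:\CC[x]\to\CC^N$ be the map
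\[\pi_k(p)=\bigl(p(2^{kN+i})\bigr)_{i\in\idx N}.\]
The next lemma finds one block that works for two given spaces, after a small part of each is discarded. The count of roots with multiplicity is the one used in~\cite{GK16,FG15}.

\begin{lemma}\label{lem:block}
Let $0<\delta\le1/8$, and let $N$ and $K$ be integers with $N\ge8r$ and $K\ge8n/(\delta N)$. Let $V,W\subseteq\CC[x]_{<n}$ have dimensions $a,b\in[r]$. Then there are $k\in\idx K$ and subspaces $V'\subseteq V$ and $W'\subseteq W$ such that $\pi_k(V')$ and $\pi_k(W')$ are spread, with dimensions at least $(1-\delta)a$ and $(1-\delta)b$.
\end{lemma}
\begin{proof}
For $i\ge0$, let $z_V(i)$ be the dimension of the space of $p\in V$ that vanish at $2^i,\ldots,2^{i+a-1}$. This is the corank at $x=2^i$ of the matrix in Theorem~\ref{thm:fs}(\ref{fs:wronskian}), formed from a basis of $V$. Its determinant thus vanishes at $2^i$ to order at least $z_V(i)$, and so $\sum_iz_V(i)<an$. Define $z_W$ in the same way, with $b$ in place of $a$. By averaging, there is a $k\in\idx K$ with
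\[\sum_{i\in\idx N}\left(\frac{z_V(kN+i)}a+\frac{z_W(kN+i)}b\right)\le\frac{2n}K\le\frac{\delta N}4.\]
Fix this $k$. We construct $V'$, and the construction of $W'$ is the same.

By averaging again, there is an $s\in\idx a$ such that the sum of $z_V(kN+i)$ over the $i\in\idx N$ with $i\equiv s\pmod a$ is at most $\delta N/4$. Consider the windows $\{i,\ldots,i+a-1\}\subseteq\idx N$ with $i\equiv s\pmod a$. They are disjoint, and there are at least $N/a-2\ge3N/(4a)$ of them. At most $N/(4a)$ have $z_V(kN+i)>\delta a$. Call the others \emph{good}, so that there are at least $N/(2a)$ good windows.

Let $a'=\lceil(1-\delta)a\rceil$. Evaluation on a good window has a kernel in $V$ of dimension at most $a-a'$. A generic subspace $V'\subseteq V$ of dimension $a'$ meets each of these finitely many kernels only in zero. Then $\pi_k(V')$ has dimension $a'$, and each good window contains one of its information sets. As $a'\ge a/2$, we have $N/(2a)\ge N/(4a')$, so $\pi_k(V')$ is spread.
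\end{proof}

\subsection{The Condenser}

Fix $\gamma=\beta/14$, where $\beta$ is the constant of Theorem~\ref{thm:li}. Fix a constant $r_0$ such that $r_0^\gamma\ge1024$ and Corollary~\ref{cor:graph} holds for all $N\ge r_0$.

\begin{construction}\label{con:condenser}
Let $n,r\ge1$, and let $\eps$ be a power of two with $r^{-\gamma}\le\eps\le1$. If $r<r_0$, let $\cC(n,r,\eps)=\cB(n,r)$. Otherwise, let $\delta=\eps/8$, let $N$ be the least power of two with $N\ge r^{1+3\gamma}$, and let $\mu$ be the least power of two with $\mu\ge64r^2/(\delta N^2)$. Let $S\subseteq\idx N^2$ be the $(\mu,N^{-\beta})$-non-malleable set of Corollary~\ref{cor:graph}. With $K=\lceil8n/(\delta N)\rceil$, define
\[\cC(n,r,\eps)=\bigl\{(2^{kN+x},\,2^{kN+y}):k\in\idx K,\ (x,y)\in S\bigr\}.\]
\end{construction}

\begin{theorem}\label{thm:condenser}
Let $n,r\ge1$, and let $\eps$ be a power of two with $r^{-\gamma}\le\eps\le1$. The set $\cC=\cC(n,r,\eps)$ of Construction~\ref{con:condenser} is well defined and has the following properties.
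\begin{enumerate}
\item $|\cC|=\O(r^2/\eps+nr^{1-\gamma})$.
\item $\cC$ can be computed in time $\poly(n,r)$.
\item Let $\F$ have characteristic zero, and let $V,W\subseteq\F[x]_{<n}$ have dimensions $a,b\le r$. Then the polynomials in $V\otimes W$ that vanish on $\cC$ form a space of dimension at most $\eps ab$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $r<r_0$ then $|\cC|=2nr=\O(n)$. Every element of $V\otimes W$ has rank $\le r$, so by Theorem~\ref{thm:fs}(\ref{fs:hit}) only zero vanishes on $\cC$. From now on let $r\ge r_0$, and put $\eta=N^{-\beta}$.

\underline{The parameters:} We have $\delta\ge r^{-\gamma}/8$ and $r^{1+3\gamma}\le N<2r^{1+3\gamma}$. Hence
\[r^{-6\gamma}\le\frac{64r^2}{\delta N^2}\le512r^{-5\gamma}\le1.\]
It follows that $N^{-\beta}\le r^{-6\gamma}\le\mu\le1$, so Corollary~\ref{cor:graph} applies. We also have
\begin{equation}\label{eq:params}
\eta\le r^{-14\gamma}\le\frac{r^{-13\gamma}}8\le\delta\mu^2,\qquad\delta N\ge\frac{r^{1+2\gamma}}8\ge8r,\qquad\delta\mu N^2\ge64r^2.
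\end{equation}

\underline{Size:} Uniform variables are flat, so $|S|\le(\mu+\eta)N^2\le2\mu N^2\le256r^2/\delta$. Therefore
\[|\cC|\le\left(1+\frac{8n}{\delta N}\right)\frac{256r^2}\delta=\O\left(\frac{r^2}\eps+\frac{nr^2}{\eps^2r^{1+3\gamma}}\right)=\O\left(\frac{r^2}\eps+nr^{1-\gamma}\right).\]

\underline{Time:} The set $S$ takes time $\poly(N)$ to compute. Each coordinate of a point of $\cC$ has at most $KN=\poly(n,r)$ bits.

\underline{Loss of dimension:} We may assume that $a,b\ge1$. The coefficients of bases of $V$ and $W$ generate a finitely generated field of characteristic zero, and such a field embeds into $\CC$. The rank of the evaluation map does not change under field extension, so we may assume that $\F=\CC$.

Take $k$, $V'$ and $W'$ from Lemma~\ref{lem:block}, and let $A=\pi_k(V')$ and $B=\pi_k(W')$. Evaluating $V'\otimes W'$ at the points of $\cC$ with this value of $k$ gives exactly $(A\otimes B)|_S$. By~\eqref{eq:params}, Theorem~\ref{thm:span} applies. So the rank of evaluation on $V\otimes W$ is at least
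\[(1-6\delta)(1-\delta)^2ab\ge(1-8\delta)ab=(1-\eps)ab.\qedhere\]
\end{proof}

\section{Identity Testing for Tensors}\label{sec:hitting}

\subsection{Combining Lists of Simple Tensors}

We will treat a group of modes as a single variable. To keep the measurements simple, we do this by interpolation. Let $\cL=(L_1,\ldots,L_M)$ be a non-empty list of simple tensors of degree $k$. Interpolate each coordinate of each of the $k$ factors by a polynomial of degree $<M$. This gives a curve $\Gamma_\cL(z)$ of simple tensors with $\Gamma_\cL(i)=L_i$ for $i\in[M]$. For a tensor $T$ of degree $k$, the polynomial $\la T,\Gamma_\cL(z)\ra$ has degree $<kM$, and it is non-zero if $\cL$ hits $T$.

Let $\cL$ and $\cL'$ be non-empty lists of degrees $k$ and $k'$. Put $d=k+k'$ and $M=\max(|\cL|,|\cL'|)$. For an integer $\rho\ge1$, define
\[\join(\cL,\cL',\rho)=\bigl(\Gamma_\cL(s)\otimes\Gamma_{\cL'}(t)\bigr)_{(s,t)\in\cB(dM,\rho)}.\]
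This is a list of $2dM\rho$ simple tensors of degree $d$.

\begin{lemma}\label{lem:join}
Let $T$ have degree $k+k'$. Suppose that the flattening separating its first $k$ modes from the rest has rank $\le\rho$, and that $\la T,L\otimes L'\ra\ne0$ for some $L\in\cL$ and $L'\in\cL'$. Then $\join(\cL,\cL',\rho)$ hits $T$.
\end{lemma}
\begin{proof}
The polynomial $\la T,\Gamma_\cL(x)\otimes\Gamma_{\cL'}(y)\ra$ is non-zero, has individual degrees $<dM$, and has rank $\le\rho$. Apply Theorem~\ref{thm:fs}(\ref{fs:hit}).
\end{proof}

Using the condenser in place of $\cB$ gives a lossy list for $2k$ modes.

\begin{lemma}\label{lem:lossylist}
Let $n,k,r\ge1$, and put $R=r^k$ and $n_0=k^2nr^{k-1}$. Let $\eps$ be a power of two with $R^{-\gamma}\le\eps\le1$. With $\cR_k$ as in Lemma~\ref{lem:baseline}, define
\[\cL_\eps=\bigl(\Gamma_{\cR_k}(s)\otimes\Gamma_{\cR_k}(t)\bigr)_{(s,t)\in\cC(n_0,R,\eps)}.\]
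Then $|\cL_\eps|=\O(R^2/\eps+n_0R^{1-\gamma})$. For all $V_1,\ldots,V_{2k}\subseteq\F^n$ of dimension $\le r$, the tensors in $V_1\otimes\cdots\otimes V_{2k}$ that are not hit by $\cL_\eps$ form a space of dimension at most $\eps R^2$.
\end{lemma}
\begin{proof}
Consider the linear map $T\mapsto\la T,\Gamma_{\cR_k}(x)\ra$ from tensors of degree $k$ to $\F[x]_{<n_0}$. As $\cR_k$ is a hitting set, this map is injective on $V_1\otimes\cdots\otimes V_k$ and on $V_{k+1}\otimes\cdots\otimes V_{2k}$. Let $V$ and $W$ be the two images, which have dimension $\le R$. Then $T\mapsto\la T,\Gamma_{\cR_k}(x)\otimes\Gamma_{\cR_k}(y)\ra$ is an isomorphism from $V_1\otimes\cdots\otimes V_{2k}$ onto $V\otimes W$. It sends the tensors that are not hit to the polynomials that vanish on $\cC(n_0,R,\eps)$. Both claims now follow from Theorem~\ref{thm:condenser}.
\end{proof}

\subsection{The Hitting Set}

\begin{construction}\label{con:hitting}
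Let $n,r\ge1$ and $d\ge4$. First suppose that $d=4k$. Let $R=r^k$ and $m=\lfloor\gamma\lg R\rfloor$. Define $\cH_d$ to be the concatenation of the list
\[\join\bigl(\cR_{2k},\,\cR_{2k},\,\lfloor4R^{2-\gamma}\rfloor\bigr)\]
and the lists
\[\join\bigl(\cL_\eps,\,\cL_\eps,\,\lfloor4\eps R^2\rfloor\bigr)\qquad\text{for }\eps=1,2^{-1},\ldots,2^{-m}.\]
If $d$ is not a multiple of 4, define $\cH_d=\join(\cH_{d-1},\cR_1,r)$.
\end{construction}

We set $c=\gamma/8$.

\begin{theorem}\label{thm:hitting}
Let $n,r\ge1$ and $d\ge4$. The list $\cH_d$ of Construction~\ref{con:hitting} has the following properties.
\begin{enumerate}
\item $\cH_d$ is an $(n,d,r)$-hitting set over every field of characteristic zero.
\item $|\cH_d|\le d^{\O(1)}\bigl(r^d\lg 2r+nr^{d-1-\gamma\lfloor d/4\rfloor}\bigr)\le d^{\O(1)}\bigl(r^d\lg 2r+nr^{d-1-cd}\bigr)$.
\item $\cH_d$ can be computed in time $\poly(n,d,r^d)$.
\end{enumerate}
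\end{theorem}
\begin{proof}
\underline{Hitting, for $d=4k$:} Let $T\in V_1\otimes\cdots\otimes V_d$ be non-zero, with $\dim V_j\le r$. Put $U=V_1\otimes\cdots\otimes V_{2k}$ and $U'=V_{2k+1}\otimes\cdots\otimes V_{4k}$. Let $\rho$ be the rank of $T$ as an element of $U\otimes U'$. Then $1\le\rho\le R^2$.

Suppose first that $\rho\le2\cdot2^{-m}R^2$, so that $\rho\le4R^{2-\gamma}$. Taking inner products with $\cR_{2k}$ is injective on both $U$ and $U'$, and a tensor product of injective maps is injective. Thus $\la T,L\otimes L'\ra\ne0$ for some $L,L'\in\cR_{2k}$. By Lemma~\ref{lem:join}, the first list hits $T$.

Otherwise, let $\eps$ be the largest of $1,2^{-1},\ldots,2^{-m}$ with $\rho>2\eps R^2$. Since $\rho\le R^2$ we have $\eps<1$, and so by maximality
\[2\eps R^2<\rho\le4\eps R^2.\]
By Lemma~\ref{lem:lossylist}, taking inner products with $\cL_\eps$ has a kernel of dimension at most $\eps R^2$ on each of $U$ and $U'$. Applying a linear map to one side of a matrix lowers the rank by at most the dimension of its kernel. Hence the matrix $(\la T,L\otimes L'\ra)_{L,L'\in\cL_\eps}$ has rank at least $\rho-2\eps R^2>0$. By Lemma~\ref{lem:join}, the list for this $\eps$ hits $T$.

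\underline{Size, for $d=4k$:} Let $n_0=k^2nr^{k-1}$. We have $|\cR_{2k}|=2knr^{2k-1}\le2n_0R$, so the first list has size $\O(dn_0R^{3-\gamma})$. The list for $\eps$ has size
\[\O\bigl(d\cdot(R^2/\eps+n_0R^{1-\gamma})\cdot\eps R^2\bigr)=\O\bigl(dR^4+\eps\cdot dn_0R^{3-\gamma}\bigr).\]
There are $m+1\le d\lg 2r$ values of $\eps$, and their sum is less than 2. Therefore
\[|\cH_d|=\O\bigl(d^2r^d\lg 2r+d^3nr^{d-1-\gamma k}\bigr).\]

\underline{Other values of $d$:} Let $T\ne0$ have multilinear rank $\le r$. The list $\cR_1$ is a basis of $\F^n$, so contracting the last mode of $T$ with one of its vectors gives a non-zero tensor. By induction, $\cH_{d-1}$ hits that tensor. The flattening of $T$ along the last mode has rank $\le r$, so $\cH_d$ hits $T$ by Lemma~\ref{lem:join}.

The size is $2dr\cdot\max(|\cH_{d-1}|,n)$. The bound for $d=4k$ is at least $n$, and at most three such steps are taken, each multiplying the bound by at most $2dr$. This gives the first size bound. The second follows from $\lfloor d/4\rfloor\ge d/8$.

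\underline{Time:} Every list above has length $\poly(n,d,r^d)$, and every point of the sets $\cB$ and $\cC$ that we use has $\poly(n,d,r^d)$ bits. Interpolating a list and evaluating the resulting curve takes polynomial time. These steps are nested only a constant number of times, so all bit lengths stay polynomial.
\end{proof}

The same bound holds for ordinary polynomials of fixed degree that depend on few linear forms.

\begin{corollary}
Fix $d\ge4$. In time $\poly(n,r)$ one can construct $\O(r^d\lg 2r+nr^{d-1-cd})$ points of $\mathbb{Q}^n$ with the following property. In characteristic zero, every non-zero homogeneous polynomial of degree $d$ in $n$ variables that can be written as a polynomial in $r$ linear forms is non-zero at one of these points.
\end{corollary}
\begin{proof}
Such a polynomial is $p(v)=\la T,v^{\otimes d}\ra$ for a non-zero symmetric tensor $T$ of multilinear rank $\le r$. By polarization,
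\[d!\cdot\la T,v_1\otimes\cdots\otimes v_d\ra=\sum_{J\subseteq[d]}(-1)^{d-|J|}\,p\Bigl(\sum_{j\in J}v_j\Bigr).\]
So it suffices to take the $2^d$ subset sums of the factors of each element of $\cH_d$.
\end{proof}

\section{Low-Rank Recovery of Tensors}\label{sec:recovery}

The difference of two tensors of multilinear rank $\le r$ has multilinear rank $\le2r$. So for $d\ge4$, Theorem~\ref{thm:hitting} with $2r$ in place of $r$ gives measurements that determine such a tensor. This loses a factor $2^d$ and gives no algorithm. For $d\ge5$ we avoid both defects. The algorithm outputs bases of the spaces $V_j$, together with the coordinates of $T$ in the product basis.

\begin{theorem}\label{thm:recovery}
Let $n,r\ge1$ and $d\ge5$. In time $\poly(n,d,r^d)$ one can construct a list of $d^{\O(1)}(r^d\lg 2r+nr^{d-1-cd})$ simple tensors with the following property. Over any field of characteristic zero, every $[n]^d$ tensor $T$ of multilinear rank $\le r$ can be recovered deterministically from its inner products with the list, in $\poly(n,d,r^d)$ field operations.
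\end{theorem}
\begin{proof}
\underline{The measurements:} Let $\cH=\cH_{d-1}=(H_1,\ldots,H_M)$, and let $n_1=\max(n,dM,2r)$. For $j\in[d]$, let $f_j(x,y)$ be the inner product of $T$ with the simple tensor that has $(1,x,\ldots,x^{n-1})$ in mode $j$ and $\Gamma_\cH(y)$ in the other modes. We measure each $f_j$ on $\cB(n_1,2r)$. This takes $4dn_1r$ measurements. For $d\ge5$ we have $\lfloor(d-1)/4\rfloor\ge d/8$, so Theorem~\ref{thm:hitting} gives the stated size and construction time.

\underline{Finding the subspaces:} The polynomial $f_j$ has rank $\le r$ and individual degrees $<n_1$. We compute it by Theorem~\ref{thm:fs}(\ref{fs:recover}). For $i\in[M]$, let $w_{j,i}\in\F^n$ be the coefficient vector of $f_j(x,i)$. This is the contraction of $T$ with $H_i$ on the modes other than $j$.

Let $V_j$ be the column space of the flattening of $T$ along mode $j$. We claim that the vectors $w_{j,1},\ldots,w_{j,M}$ span $V_j$. They clearly lie in $V_j$. Suppose that $\lambda\in\F^n$ satisfies $\la\lambda,w_{j,i}\ra=0$ for all $i$. Contracting mode $j$ of $T$ with $\lambda$ then gives a tensor of degree $d-1$ and multilinear rank $\le r$ that is not hit by $\cH$. This tensor is zero, so $\lambda$ annihilates $V_j$. This proves the claim, and Gaussian elimination gives a basis of each $V_j$.

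\underline{Finding the coordinates:} Write an unknown $T'\in V_1\otimes\cdots\otimes V_d$ in the product basis, using at most $r^d$ unknowns. Impose the $nM$ linear equations stating that the contraction of $T'$ with $H_i$ on modes $2,\ldots,d$ equals $w_{1,i}$, for each $i\in[M]$. The tensor $T$ is a solution. If $T'$ is any solution, then each slice of $T-T'$ along the first mode has multilinear rank $\le r$ and is not hit by $\cH$. All these slices are therefore zero, and $T'=T$. Solving the system takes $\poly(n,d,r^d)$ field operations.
\end{proof}

\section{Discussion}\label{sec:discussion}

We close with the problems that this work leaves open.

\paragraph{The Full Range of Parameters} The existential bound for constant loss is $\O(n/r+r^2)$, which remains $\O(r^2)$ up to $n=r^3$. We reach it only for $n\le r^{1+\gamma}$. A non-malleable extractor with longer output and smaller error would increase $\gamma$. We expect that the full range needs more than the second moment used in Theorem~\ref{thm:span}.

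\paragraph{Tensors of Degree Three} Is there an explicit $(n,3,r)$-hitting set of size $nr^{2-\Omega(1)}$ when $r$ is a small power of $n$? Every flattening of such a tensor has rank at most $r$. Our approach would therefore need a condenser with loss below $1/r$ and size well below $nr$, and Theorem~\ref{thm:condenser} is far from this. For the same reason, we make no progress on the question of Forbes and Shpilka about hitting sets of size $nr^2/10$ for $[n]^3$ tensors of rank $\le r$.

\paragraph{Finite Fields} Lemma~\ref{lem:scale} and inequality~\eqref{eq:trace} depend on positivity, and this is the essential use of characteristic zero. We do not know whether Theorem~\ref{thm:span} holds over finite fields, or whether another explicit graph can take its place there.

\end{document}
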